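# An Eigenvalue-Free Proof of the Large Deviation Principle for the Trace of a Random Rotation

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, elementary proof of the large deviation theorem behind the $p$-values of MDIR, the weight homology test of Zhang and Goldstein. The theorem determines the exponential rate of the probability that a Haar-distributed rotation has trace proportional to its dimension. We write the trace in terms of independent coordinates on spheres, and bound the tail event between two events with the same explicit rate. The argument uses no eigenvalue density, no potential theory and no general theorem of Large Deviation Theory (LDT). It treats both sides of the phase transition at once, so it also proves the exact rate that Zhang and Goldstein conjectured for normalized traces above $1/2$.

## 1. Introduction

*Table 1. Ingredients and conclusions of three approaches to the trace on $\mathrm{SO}(2m)$.*

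| Approach | Eigenvalue density | Passage to the limit | Optimization | Result for $r>1/2$ |
|---|---|---|---|---|
| Zhang & Goldstein (2025) | Needed | Large deviations of empirical measures | Chebyshev expansion of the logarithmic energy | Strict inequality |
| Kimura & Purkayastha (2022) | Needed | Formal path integral | Singular integral equation | Dual free energy |
| **This paper** | **Not needed** | **Two Riemann sums** | $\log z\le z-1$ | **Exact rate** |

MDIR (Zhang & Goldstein, 2025) extracts an orthogonal matrix from the weights of two language models and tests whether its trace, after the best permutation, is too large to be accidental. Under the null hypothesis the matrix is Haar-distributed. The significance of a match is therefore governed by the far tail of the trace.

### 1.1 Problem Statement

Let $A$ be Haar-distributed on $\mathrm{SO}(n)$, and put

$$P_n(r)=\mathbb P[\operatorname{Tr}A\ge rn].$$

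The main theorem of Zhang and Goldstein (Theorem 3, Appendix H) states that $-m^{-2}\log P_{2m}(r)\to 2r^2$ for $0<r\le 1/2$, and that the rate is strictly larger than $2r^2$ for $r>1/2$. They also conjecture that the complete rate function is

$$
I(r)=\begin{cases}2r^2, & 0<r\le \frac12,\\[2pt] \frac12-\log 2-\log(1-r), & \frac12\le r<1.\end{cases}\tag{1}
$$

We prove the theorem and the conjecture together, in even and odd dimensions (Theorem 1).

### 1.2 Taxonomy

Earlier work falls into two groups, according to the coordinates used for the matrix.

**Eigenvalue Methods.** Zhang and Goldstein start from Weyl's eigenvalue density. They invoke the large deviation principle for empirical measures of Eichelsbacher et al. (2011), a result in the line of Ben Arous & Guionnet (1997) and Hiai & Petz (2000). They then minimize a logarithmic energy over probability measures.

The unitary analogue is the model of Gross & Witten (1980) and Wadia (1980), treated rigorously by Johansson (1998). Kimura & Purkayastha (2022) compute the orthogonal free energy by Coulomb gas methods. Formula (1) is the Legendre dual of their answer, so we do not claim the formula itself as new (see Appendix A.3).

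**Recursion Coefficient Methods.** Killip & Nenciu (2004) showed that the Verblunsky coefficients of a Haar matrix are independent. For even $n$, our Lemma 1 follows, up to signs and indexing, from their Proposition 3.5 and equation (3.4). We give a direct proof that needs no orthogonal polynomials.

Gamboa et al. (2016) and Breuer et al. (2017) use these coefficients for large deviations of spectral measures, including the Gross–Witten case. Their speed is $n$, whereas ours is $n^2$. Slowly varying coefficient profiles appear in the physics treatments of Goldschmidt (1980) and Periwal & Shevitz (1990). Krishnapur et al. (2013) obtain such profiles for tridiagonal models by local minimization.

### 1.3 Our Method

The proof belongs to the second group and has four steps:

1. Write the trace as a sum of products of neighboring independent variables.
2. Estimate the tail of one such variable, which is the area of a spherical cap.
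3. Bound the tail of the trace from both sides using one explicit sequence.
4. Evaluate two Riemann sums.

Our contribution is the two-sided bound in step 3. It replaces both the large deviation principle for measures and the equilibrium problem. Apart from calculus and Markov's inequality, we use only the invariance and uniqueness of Haar measure and the density of one coordinate on a sphere.

## 2. Motivation

This section explains where the sequence in step 3 comes from. The proof does not depend on it.

The trace will turn out to be essentially $\sum_k X_{k-1}X_k$, where the $X_k$ are independent and $X_k$ is a coordinate of a uniform point on $S^k$. Forcing $X_k\ge\sqrt{1-y_k}$ has probability about $y_k^{k/2}$. If $y_k$ varies slowly, this raises the trace to about $\sum_k(1-y_k)$.

**Key Insight: Low-Dimensional Spheres Are Cheapest to Move.** We want to maximize $\prod_k y_k^{k/2}$ with $\sum_k y_k$ fixed and $0<y_k\le1$. This is a weighted form of reverse water-filling (Cover & Thomas, 2006). The solution takes $y_k$ proportional to $k$ until it reaches $1$. For $r<1/2$, a positive fraction of the coordinates stay near zero. For $r>1/2$, all of them must move. This accounts for the two cases in (1).

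## 3. Methodologies

Let $X_0=1$. Let $X_1,X_2,\dots$ be independent, with $X_k$ the first coordinate of a uniform point on $S^k\subset\mathbb R^{k+1}$. In spherical coordinates one finds that $X_k$ has density

$$
\frac{(1-x^2)^{k/2-1}}{Z_k}\quad(-1<x<1),\qquad Z_k=\int_0^\pi\sin^{k-1}\theta\,d\theta\le\pi .
$$

### 3.1 Decomposing the Trace

We build the matrix one dimension at a time, as in the subgroup algorithm of Diaconis & Shahshahani (1987).

**Lemma 1.** *If $A$ is Haar-distributed on $\mathrm{SO}(n)$, then*

$$
\big(A_{11},\ \operatorname{Tr}A-A_{11}\big)\ \overset{d}{=}\ \Big(X_{n-1},\ \sum_{k=1}^{n-1}X_{k-1}X_k\Big).
$$

**Proof.** We use induction, the case $n=1$ being trivial. For $n\ge2$, let $v$ be uniform on $S^{n-1}$, and let $B$ be an independent Haar matrix in $\mathrm{SO}(n-1)$. Write $v=(x,\rho u)$, where $\rho=\sqrt{1-x^2}$ is almost surely positive and $u\in\mathbb R^{n-1}$ is a unit vector. The matrix

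$$
R_v=\begin{pmatrix}x&-\rho u^{\mathrm T}\\ \rho u&\mathbf 1_{n-1}-(1-x)uu^{\mathrm T}\end{pmatrix}
$$

is the rotation in the plane of $e_1$ and $(0,u)$ that sends $e_1$ to $v$.

The matrix $A=R_v\operatorname{diag}(1,B)$ is Haar-distributed. Indeed, for fixed $g\in\mathrm{SO}(n)$, both $gR_v$ and $R_{gv}$ send $e_1$ to $gv$. Hence $gA=R_{gv}\operatorname{diag}(1,hB)$, where $h\in\mathrm{SO}(n-1)$ depends only on $g$ and $v$. Since $(gv,hB)$ has the law of $(v,B)$, the law of $A$ is left-invariant.

Let $Q$ be the reflection of $\mathbb R^{n-1}$ exchanging its first basis vector with $u$, or the identity if these coincide. Given $v$, the matrix $C=Q^{\mathrm T}BQ$ is Haar-distributed on $\mathrm{SO}(n-1)$. In particular, $C$ is independent of $x$. Now $A_{11}=x$, and

$$
\operatorname{Tr}A-A_{11}=\operatorname{Tr}B-(1-x)\,u^{\mathrm T}Bu=(\operatorname{Tr}C-C_{11})+C_{11}\,x .
$$

Since $x$ has the law of $X_{n-1}$, the induction hypothesis for $C$ finishes the proof. $\square$

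### 3.2 Estimating One Coordinate

**Lemma 2.** *For $k\ge1$ and $0<y\le1$,*

$$
\frac{y^{k/2}}{\pi k}\ \le\ \mathbb P\big[X_k\ge\sqrt{1-y}\,\big]\ \le\ \frac{y^{k/2}}2 .
$$

**Proof.** The substitution $1-x^2=yt$ shows that the probability equals $y^{k/2}G(y)$, where

$$
G(y)=\frac1{2Z_k}\int_0^1\frac{t^{k/2-1}}{\sqrt{1-yt}}\,dt .
$$

The function $G$ is increasing, with $G(0)=1/(kZ_k)\ge1/(\pi k)$ and $G(1)=\mathbb P[X_k\ge0]=1/2$. $\square$

## 4. Estimation of the Tail via Independent Coordinates

**Theorem 1.** *For every $0<r<1$, with $I$ as in (1),*

$$
\lim_{n\to\infty}-\frac4{n^2}\log P_n(r)=I(r).
$$

*In particular,*

$$
\lim_{m\to\infty}\frac{-\log P_{2m}(r)}{2m^2r^2}=1\qquad(0<r\le\tfrac12).
$$

*For $1/2<r<1$ we have $I(r)>2r^2$. For $r\ge1$ and $n\ge2$ we have $P_n(r)=0$, so the rate is infinite.*

### 4.1 Proof of Theorem 1

Let $n\ge2$. By Lemma 1, $\operatorname{Tr}A$ has the law of

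$$
T=X_0X_1+X_1X_2+\dots+X_{n-2}X_{n-1}+X_{n-1}.
$$

All sums and products below run over $1\le k\le n-1$. Given $0<r<1$, define

$$
a=\begin{cases}2r,& r\le\frac12,\\[2pt] \dfrac1{2(1-r)},& r\ge\frac12,\end{cases}
\qquad y_k=\min\Big(1,\frac k{an}\Big),
$$

and put

$$
s=s_n(r)=\sum_k(1-y_k),\qquad q=q_n(r)=\prod_k y_k^{k/2}.
$$

We will show that

$$
\mathbb P[T\ge s]\ge(\pi n)^{-n}\,q,\qquad \mathbb P[T\ge s+1]\le n^n\,q^{1-1/n}.\tag{2}
$$

**Lower Bound.** Suppose that $X_k\ge\sqrt{1-y_k}$ for all $1\le k\le n-1$. Since $X_0=1$ and $y_k$ is nondecreasing, we have $X_{k-1}X_k\ge1-y_k$ for each $k$. Also $X_{n-1}\ge0$, so $T\ge s$. Independence and Lemma 2 give

$$
\mathbb P[T\ge s]\ge\prod_k\frac{y_k^{k/2}}{\pi k}\ge(\pi n)^{-n}q .
$$

**Upper Bound.** Put $Y_k=1-X_k^2$, which lies in $(0,1]$ almost surely. Apply $\alpha\beta\le(\alpha^2+\beta^2)/2$ to each term of $T$, reading the last term as $X_{n-1}\cdot1$. This gives $T\le1+\sum_k(1-Y_k)$. Thus $T\ge s+1$ implies $\sum_k(Y_k-y_k)\le0$.

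From $\log z\le z-1$ we obtain

$$
k\log\frac{Y_k}{y_k}\ \le\ \frac k{y_k}(Y_k-y_k)\ \le\ an\,(Y_k-y_k).
$$

The second step is an equality when $k\le an$. When $k>an$, it holds because $y_k=1$ and $Y_k-y_k\le0$. Summing over $k$, we find that

$$
T\ge s+1\quad\Longrightarrow\quad\prod_kV_k\le q,\qquad\text{where }V_k=Y_k^{k/2}.
$$

By Lemma 2 and the symmetry of $X_k$, we have $\mathbb P[V_k\le t]\le t$ for $0<t\le1$. So the $V_k$ are independent $p$-values, and we are multiplying them as in Fisher's combination test. With $\theta=1-1/n$,

$$
\mathbb E\big[V_k^{-\theta}\big]\le1+\int_1^\infty t^{-1/\theta}\,dt=\frac1{1-\theta}=n .
$$

Markov's inequality now gives

$$
\mathbb P\Big[\prod_kV_k\le q\Big]\le q^\theta\prod_k\mathbb E\big[V_k^{-\theta}\big]\le n^nq^{1-1/n},
$$

which proves (2).

**Passing to the Limit.** Let $b=\min(1,a)$. By convergence of Riemann sums of continuous functions,

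$$
\frac{s_n(r)}n\to\int_0^b\Big(1-\frac ta\Big)dt=b-\frac{b^2}{2a}=r,
$$

$$
-\frac4{n^2}\log q_n(r)\to\int_0^b2t\log\frac at\,dt=b^2\log\frac ab+\frac{b^2}2=I(r).
$$

Fix $0<r'<r<r''<1$. For large $n$ we have $s_n(r')+1\le rn\le s_n(r'')$. Applying (2) at $r'$ and $r''$ yields

$$
(\pi n)^{-n}q_n(r'')\ \le\ P_n(r)\ \le\ n^nq_n(r')^{1-1/n}.
$$

Since $n\log n=o(n^2)$, the lower and upper limits of $-4n^{-2}\log P_n(r)$ lie in $[I(r'),I(r'')]$. The function $I$ is continuous, so letting $r',r''\to r$ proves the limit.

Finally, $I(r)-2r^2$ vanishes at $r=1/2$, and on $(1/2,1)$ its derivative is

$$
\frac1{1-r}-4r=\frac{(2r-1)^2}{1-r}>0 .
$$

For $r\ge1$, the event $T\ge rn$ forces $X_{n-1}=1$, which has probability zero. $\square$

## 5. Conclusion

The large deviation theorem behind MDIR follows from a recursion for the trace, an estimate for spherical caps and two scalar inequalities. The same sequence $y_k$ gives both the lower and the upper bound, on both sides of the transition at $r=1/2$.

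**Limitation and Future Work.** Like the original theorem, Theorem 1 concerns the leading order of $\log P_n(r)$. The bounds (2) hold in every dimension $n\ge2$, but they lose factors of size $e^{O(n\log n)}$. Finding the next term by this method would require controlling the fluctuations of $X_k$ around $\sqrt{1-y_k}$.

## A. Additional Notes

### A.1 The $\mathrm O(n)\setminus\mathrm{SO}(n)$ Case

The uniform law on $\mathrm O(n)\setminus\mathrm{SO}(n)$ is the unique probability measure on this coset that is invariant under left multiplication by $\mathrm{SO}(n)$. It is also invariant under orthogonal conjugation. The proof of Lemma 1 therefore applies with $\det B=-1$, and the base case becomes $X_0=-1$.

This changes $T$ by at most $2$. As $I$ is continuous, the limit in Theorem 1 is unchanged. Averaging over the two cosets gives the same limit on $\mathrm O(n)$, which is the null distribution of MDIR.

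### A.2 The Good Rate Function

Set $I(0)=0$ and $I(r)=\infty$ for $r\ge1$. Then $I$ is continuous and strictly increasing on $[0,1)$ and tends to infinity at $1$. Hence $r\mapsto I(|r|)$ has compact sublevel sets.

Theorem 1 gives the large deviation principle in its usual form for $W_m=\operatorname{Tr}A/(2m)$ on $\mathrm{SO}(2m)$, with speed $m^2$ and this good rate function. To see this, note that $W_m$ is symmetric, because $-\mathbf 1_{2m}\in\mathrm{SO}(2m)$.

- **Closed sets.** If $F$ has distance $\delta$ from $0$, then $\mathbb P[W_m\in F]\le2P_{2m}(\delta)$, and $I(\delta)=\inf_{r\in F}I(|r|)$.
- **Open sets.** An open set containing $r\in(0,1)$ contains $[r,r')$ for some $r'\in(r,1)$. Its probability is at least $P_{2m}(r)-P_{2m}(r')=(1-o(1))P_{2m}(r)$. Negative $r$ follow by symmetry, and an open set containing $0$ has probability tending to $1$.

### A.3 The Phase Transition of $I(r)$

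At $r=1/2$, both branches of (1) have value $1/2$, first derivative $2$ and second derivative $4$. Their third derivatives are $0$ and $16$. The transition is therefore of third order, as Zhang and Goldstein predicted.

For $\beta\ge0$, direct maximization gives

$$
\sup_{0\le r<1}\big(2\beta r-I(r)\big)=\begin{cases}\beta^2/2,&\beta\le1,\\[2pt] 2\beta-\log\beta-\frac32,&\beta\ge1.\end{cases}
$$

This agrees with the free energy in equations (III.14) and (III.29) of Kimura & Purkayastha (2022).
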